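# Optimal Approximation Ratios for Collaborative Caching under Skewed File Popularity

Claude

*Autonomous unpublished manuscript*

***Abstract*—When the coverage areas of small cell base stations (sBSs) overlap, choosing which whole files to cache is NP-hard. Sengupta et al. obtained a $(\frac13-\epsilon)$-approximation for this problem. The best known ratio on arbitrary topologies is $1-1/e$, and it cannot be improved when all files are equally popular. In this paper, we determine the optimal ratio as a function of the popularity profile, when all sBSs share that profile and files have equal sizes or are small relative to a cache. A deterministic polynomial-time algorithm attains a water-filling constant of the library on every topology, up to $\epsilon$ and a loss proportional to the largest relative file size when sizes differ. Exceeding this constant is NP-hard on replicas of the library. For equal-size files with a common Zipf exponent $\gamma\in(0,1)$, our ratio exceeds $1-1/e$ by a constant depending only on $\gamma$, for every cache size. As the cache size grows, the optimal ratio tends to $1-(1-\gamma)e^{\gamma-1}$. In the same settings, for users that reach at most $D$ sBSs, we improve the known ratio $1-(1-1/D)^D$ and find the worst-case loss of uncoded relative to coded placement. Finally, if the common profile is unknown and independent requests are fully observed, the regret against these guarantees is logarithmic in time and involves no reward gaps.**

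## I. Introduction

Caches at small cell base stations (sBSs) relieve the backhaul by serving requests at the edge of the network. A user who reaches several sBSs benefits when they store different files, whereas a user who reaches only one wants it to store the most popular files. The placement must therefore be designed jointly.

Sengupta, Amuru, Tandon, Buehrer and Clancy [1] study this problem with unequal file sizes and unknown popularity. They obtain a $(\frac13-\epsilon)$-approximate placement, and a logarithmic regret bound that depends on reward gaps. Better ratios follow from other work. The problem is a separable assignment problem, so the algorithm of Fleischer et al. [2] gives $1-1/e-\epsilon$. For equal sizes, $1-1/e$ also follows from submodular maximization under a matroid constraint [3]. For equal sizes and users of degree at most $D$, Shanmugam et al. [4] obtain $1-(1-1/D)^D$ by pipage rounding [5]. To our knowledge these are the best ratios known for unrestricted topologies. The constant $1-1/e$ is optimal already for equally popular files; see [6], or Theorem 3(a) below. Online placement against adversarial requests is studied in [7], [8], with regret of order $\sqrt T$ against a scaled optimum.

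Measured popularity is far from uniform [9], and both [1] and [4] model it by a Zipf law. None of the above ratios uses this skew. Skew has been exploited through water-filling in clustered networks [10] and in stochastic geometry models [11], but not in guarantees that hold on every topology. For maximum coverage, $1-1/e$ has been beaten under other kinds of structure, namely a large budget [12] or geometry [13]. We ask the following questions. *For a given popularity profile, what is the best ratio that an efficient algorithm can guarantee on every topology? What does it cost to attain this ratio when the profile must be learned?*

Our contributions are as follows.

1. *Approximation ratio* - For a popularity profile common to all sBSs, we define water-filling constants $\rho_D\ge\rho_\infty\ge 1-1/e$. We achieve the ratio $\kappa\rho_D-\epsilon$, even against the best coded placement (Theorem 1). Here $\kappa=1$ for equal sizes dividing the cache size $M$, and $\kappa=1-S_{\max}/M$ otherwise, where $S_{\max}$ is the largest file size.
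2. *Zipf popularity* - For equal sizes and exponent $\gamma\in(0,1)$, the ratio tends, as $M$ grows, to at least
$$\psi_D(\gamma)=1-(1-\gamma)\Big(1-\frac1D\Big)\Big(1-\frac{1-\gamma}{D}\Big)^{D-1}\ \ge\ \psi_\infty(\gamma)=1-(1-\gamma)e^{\gamma-1}.\tag{1}$$
This remains true if each sBS has its own exponent in $[\gamma,1]$, with a common ranking of the files (Theorem 2). With a common exponent, the earlier ratios are beaten for every $M$ (Corollary 1).
3. *Converses* - With unrestricted user degrees, exceeding $\rho_\infty$ on replicas of a library, or $\psi_\infty(\gamma)$ on Zipf libraries, is NP-hard (Theorem 3). With arbitrary sizes and sBS-dependent popularity, our algorithm has the optimal ratio, up to $\epsilon$, on sufficiently replicated libraries (Corollary 2). For each $D$, the constants $\rho_D$ and $\psi_D(\gamma)$ are tight against coded placement (Theorem 4).
4. *Learning* - For a common profile and fully observed independent requests, the network-wide regret over $T$ slots is at most $KS_{\max}+B(3+\ln T)$, where $K$ is the number of users and $B$ is the total size of the library (Proposition 1).

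Several ingredients are borrowed. Concave lower bounds on coverage go back to [5], [14]. Water-filling for a single neighborhood appears in [10], [11], and an expression of the form $(1-\gamma)e^{\gamma-\tau}$ occurs in [10] as an outage probability. Changing marginals before rounding is also the idea of [12]. Our hard hypergraphs are those of [6], [15], [16], and lifting one bad instance to a hardness result follows the spirit of [17]. The new step is to splice the water-filling solutions for *all* budgets into one rule for relabeling files. This rule serves all neighborhoods of an arbitrary topology at once.

Section II describes the model and Section III the algorithm. Section IV treats learning. Section V proves the approximation ratios and their converses. Section VI lists numerical values, and Section VII concludes.

## II. Network Model

### A. Network Connectivity

There are $N$ sBSs, $K$ users and $F$ files. File $f$ has size $S_f\in(0,M]$, and every sBS has a cache of size $M$. User $u$ reaches a nonempty set $\mathcal N(u)$ of sBSs. The integer $D\ge2$ is an upper bound on $|\mathcal N(u)|$; the choice $D=\max\{2,\max_u|\mathcal N(u)|\}$ is always available.

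Let $\theta_{f,n}\ge0$ be the popularity of file $f$ at sBS $n$. A placement is a matrix $\mathcal C=(c_{f,n})\in\{0,1\}^{F\times N}$ with $\sum_fS_fc_{f,n}\le M$ for every $n$. The uncoded problem of [1] is

$$\textbf{UNC:}\qquad \mathrm{OPT}=\max_{\mathcal C}R(\mathcal C),\qquad R(\mathcal C)=\sum_u\sum_fS_f\max_{n\in\mathcal N(u)}\theta_{f,n}c_{f,n}.$$

Inputs are rational. Irrational Zipf weights can be rounded at an arbitrarily small relative cost, which we absorb into $\epsilon$.

Set $\kappa=1$ if all sizes are equal and divide $M$, and $\kappa=1-S_{\max}/M$ otherwise. For equal sizes, rounding $M$ down to a multiple of the size does not change UNC.

### B. Model for File Popularity

Popularity is *common* if $\theta_{f,n}=\theta_f$ for all $n$. In that case we discard files of zero popularity and assume $\theta_1\ge\dots\ge\theta_F>0$. The Zipf model of [1] is the case $\theta_f\propto f^{-\gamma}$.

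Under common popularity, the best *coded* placement has reward

$$\mathrm{COD}=\max\Big\{\sum_u\sum_f\theta_fS_f\min\Big(1,\sum_{n\in\mathcal N(u)}c_{f,n}\Big):\ c_{f,n}\in[0,1],\ \sum_fS_fc_{f,n}\le M\ \ \forall n\Big\}.$$

Clearly $\mathrm{COD}\ge\mathrm{OPT}$. For $y\ge0$, define

$$\varphi_D(y)=1-(1-y/D)_+^D,\qquad \varphi_\infty(y)=1-e^{-y}\le\varphi_D(y).$$

These functions are concave and nondecreasing, vanish at $0$, and have $1$-Lipschitz derivatives with values in $[0,1]$. Put $B_k=S_1+\dots+S_k$, with $B_0=0$ and $B=B_F$. For $t\in[0,B]$ and $D\in\{2,3,\dots,\infty\}$, let

$$P(t)=\max\Big\{\sum_f\theta_fS_fy_f:\ y\in[0,1]^F,\ \sum_fS_fy_f\le t\Big\},$$

$$W_D(t)=\max\Big\{\sum_f\theta_fS_f\varphi_D(y_f):\ y\ge0,\ \sum_fS_fy_f\le t\Big\}.$$

Thus $P(t)$ is the reward from the $t$ most popular units of data, and $W_D(t)$ is a water-filling value. The constant of the library is

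$$\rho_D=\min_{0<t\le B}\frac{W_D(t)}{P(t)}=\min_{1\le k\le F}\frac{W_D(B_k)}{P(B_k)}.\tag{2}$$

The two minima agree because $W_D$ is concave and $P$ is affine on each $[B_{k-1},B_k]$.

The *$m$-fold replica* of a library has $m$ copies of each file. The copies are distinct files with the size and popularity of the original. Averaging over copies shows that the replica has values $mP(t)$ and $mW_D(t)$ at budget $mt$. Hence replication does not change $\rho_D$.

## III. Collaborative Caching by a Concave Relaxation

For a nonnegative matrix $x=(x_{f,n})$ with columns $x_n$, define

$$G_D(x)=\sum_u\sum_fS_f\int_0^\infty\varphi_D\Big(\sum_{n\in\mathcal N(u):\,\theta_{f,n}>v}x_{f,n}\Big)\,dv.\tag{3}$$

For a placement $\mathcal C$, the same expression with $\min(1,\cdot)$ in place of $\varphi_D$ equals $R(\mathcal C)$.

The integrands are step functions of $v$. So $G_D$ is a nonnegative combination of at most $KFD$ terms $\varphi_D(y)$, where each $y$ is a sum of at most $D$ entries of one row of $x$. The coefficients add up to

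$$w=\sum_u\sum_fS_f\max_{n\in\mathcal N(u)}\theta_{f,n}\le F\cdot\mathrm{OPT}.$$

The inequality holds because any single file can be stored everywhere.

We use two feasible regions for a cache:

$$X_1=\operatorname{conv}\Big\{z\in\{0,1\}^F:\sum_fS_fz_f\le M\Big\},\qquad X_2=\Big\{z\in[0,D]^F:\sum_fS_fz_f\le\kappa M\Big\}.$$

Let $\Gamma_i$ be the maximum of $G_D$ over $X_i^N$.

> **Algorithm 1** CONCAVE CACHE PLACEMENT
>
> 1. For $i=1,2$, compute $\hat x\in X_i^N$ by Lemma 1 with $\eta=\epsilon/F$.
> 2. Round each of the two points to a placement by Lemma 2.
> 3. Return the placement with the larger reward.

**Lemma 1.** *For $i\in\{1,2\}$ and $\eta\in(0,1]$, one can find, in time polynomial in the input size and $1/\eta$, a point $\hat x\in X_i^N$ with*
$$\nabla G_D(\hat x)\cdot(x-\hat x)\le\eta w\qquad\text{for all }x\in X_i^N.$$
*For $i=1$, each column is given as an explicit convex combination of feasible cache contents.*

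*Proof.* We run the Frank–Wolfe method [18] from $\hat x=0$. On $X_i^N$, every argument of $\varphi_D$ lies in $[0,D^2]$. Hence $\max_x\nabla G_D(\hat x)\cdot x\le wD^2$.

This linear problem splits into $N$ knapsack problems. They are fractional for $i=2$, and have a fully polynomial approximation scheme [19] for $i=1$. We can therefore find a point $x'$ within $\eta w/2$ of the maximum.

If $\nabla G_D(\hat x)\cdot(x'-\hat x)\le\eta w/2$, stop. Otherwise move to $\hat x+s(x'-\hat x)$ with $s=\eta/(2D^4)$. Since $\varphi_D'$ is $1$-Lipschitz, $G_D$ increases by at least
$$s\eta w/2-s^2wD^4/2=w\eta^2/(8D^4).$$
As $0\le G_D\le w$, there are at most $8D^4/\eta^2$ steps. ∎

**Lemma 2.** *From such a point $\hat x$, and without using the popularities, one can sample in polynomial time a placement with $\mathbb E R(\mathcal C)\ge G_D(\hat x)$. Given the popularities, a placement with $R(\mathcal C)\ge G_D(\hat x)$ can be found deterministically.*

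*Proof.* We let the sBSs choose independently, so that sBS $n$ stores $f$ with probability at least $\min(1,\hat x_{f,n})$. For $i=1$, sample from the given convex combination.

For $i=2$, write $(\min(1,\hat x_{f,n}))_f$ as a convex combination of at most $F+1$ vertices of $\{z\in[0,1]^F:\sum_fS_fz_f\le\kappa M\}$. Sample a vertex and round it up. A vertex has at most one fractional coordinate, and none when the sizes are equal and divide $M$. So the result fits in the cache.

Consider a term of (3), with argument $y$. If one of its entries is at least $1$, the file is certainly stored at one of the sBSs concerned. Otherwise the AM–GM inequality, padded to $D$ factors, bounds the miss probability by $(1-y/D)^D$. Thus $\mathbb ER(\mathcal C)\ge G_D(\hat x)$.

Each sBS has a distribution of polynomial support. The method of conditional expectations therefore fixes the sBSs one at a time without loss. ∎

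By concavity, Lemma 1 gives $G_D(\hat x)\ge\Gamma_i-\eta w$. The output of Algorithm 1 thus satisfies

$$R(\mathcal C)\ge\max\{\Gamma_1,\Gamma_2\}-\epsilon\,\mathrm{OPT}.\tag{4}$$

Section V bounds $\Gamma_1$ and $\Gamma_2$ from below. We first show that either value can be learned.

## IV. Learning the File Popularity Distribution

Let the popularity be a common, unknown probability vector $\theta$. In each slot every user requests one file from $\theta$, independently of all other requests. The central base station then sees all requests, as in the estimator of [1].

Fix $i\in\{1,2\}$. After slot $t$, let $\hat\theta$ be the empirical distribution of the $Kt$ requests. Apply Lemma 1 to $\hat\theta$ with $\eta=1/(Kt^2)$. Then sample the placement $\mathcal C_{t+1}$ by Lemma 2. The first placement is arbitrary.

**Proposition 1.** *With $\Gamma_i$ and $R$ defined by the true $\theta$, for every $T\ge1$,*
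$$T\,\Gamma_i-\mathbb E\sum_{t=1}^TR(\mathcal C_t)\le KS_{\max}+B(3+\ln T).$$

*Proof.* As in [20], the logarithm comes from curvature. For $p>0$ and $\hat p,y,\hat y\ge0$, we claim that

$$p\,[\varphi_D(y)-\varphi_D(\hat y)]-\hat p\,\varphi_D'(\hat y)(y-\hat y)\le(\hat p-p)^2/p.\tag{5}$$

If $\hat y\ge D$, the left side is nonpositive. Otherwise we may assume $y\le D$, because the left side does not increase beyond $D$. Put $a=1-\hat y/D$, $1-y/D=as$ and $z=\hat p/p$. The left side equals
$$pa^D\,[1-s^D-zD(1-s)].$$
Over $s\ge0$, the bracket is largest at $s=z^{1/(D-1)}$, where it equals $1-Dz+(D-1)z^{D/(D-1)}$. Since $z^{1/(D-1)}\le1+(z-1)/(D-1)$, this is at most $(z-1)^2$. As $a\le1$, (5) follows.

Let $x$ attain $\Gamma_i$, and let $\hat x$ be the point computed after slot $t$. Apply (5) with $p=\theta_f$, $\hat p=\hat\theta_f$, $y=\sum_{n\in\mathcal N(u)}x_{f,n}$ and $\hat y=\sum_{n\in\mathcal N(u)}\hat x_{f,n}$. Multiply by $S_f$ and sum over $u$ and $f$. The empirical problem has $w\le KB$, so Lemma 1 gives

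$$\Gamma_i-G_D(\hat x)\le\frac B{t^2}+K\sum_fS_f\frac{(\hat\theta_f-\theta_f)^2}{\theta_f}.$$

Since $\mathbb E(\hat\theta_f-\theta_f)^2\le\theta_f/(Kt)$, the right side has mean at most $B/t^2+B/t$. The sampling in Lemma 2 does not use the popularities, so its guarantee holds for the true $\theta$. Sum over $t<T$, and bound the loss in the first slot by $\Gamma_i\le KS_{\max}$. ∎

Consequently, every bound $\Gamma_i\ge\alpha\,\mathrm{OPT}$ proved below for common popularity yields this regret against $\alpha\,\mathrm{OPT}$. The regret bound depends neither on reward gaps nor on the number of sBSs.

## V. Collaborative Cache Placement

### A. Approximation Ratio for a General Library

The following inequality lets us use water-filling solutions one increment at a time.

**Lemma 3.** *Let $0=Y_0\le Y_1\le\dots\le Y_F$ and $a\in[0,1]^F$. For $D\in\{2,3,\dots,\infty\}$,*
$$\varphi_D\Big(\sum_ja_j(Y_j-Y_{j-1})\Big)\ge\sum_ja_j\,[\varphi_D(Y_j)-\varphi_D(Y_{j-1})].$$

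*Proof.* Add the terms in order. Before step $j$, the partial sum $s$ is at most $Y_{j-1}$. With $\delta=Y_j-Y_{j-1}$, concavity gives
$$\varphi_D(s+a_j\delta)-\varphi_D(s)\ge a_j[\varphi_D(s+\delta)-\varphi_D(s)]\ge a_j[\varphi_D(Y_j)-\varphi_D(Y_{j-1})].$$
Summing over $j$ proves the lemma. ∎

**Theorem 1.** *For $\epsilon\in(0,1)$, Algorithm 1 is deterministic and runs in time polynomial in the input size and $1/\epsilon$. On every topology, its output satisfies the following.*

*(a) For arbitrary sizes and popularities, $R(\mathcal C)\ge(1-(1-1/D)^D-\epsilon)\,\mathrm{OPT}$.*

*(b) Under common popularity, $\Gamma_2\ge\kappa\rho_D\,\mathrm{COD}$, and hence*
$$R(\mathcal C)\ge(\kappa\rho_D-\epsilon)\,\mathrm{COD}.$$

*Moreover, $\rho_D\ge\varphi_D(1)$ for all $D\le\infty$. The inequality is strict if some $\theta_f$ lies in $(\theta_1/2,\theta_1)$.*

Part (a) is the familiar bound of [4], [5], carried over to unequal sizes. The improvement is part (b).

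*Proof.* (a) An optimal placement lies in $X_1^N$, and $\varphi_D(y)\ge\varphi_D(1)\min(1,y)$. So $\Gamma_1\ge\varphi_D(1)\,\mathrm{OPT}$, and (4) applies.

(b) *Nested water-filling.* For $\lambda\in[0,\theta_1]$, the number
$$D\big(1-(\lambda/\theta_f)^{1/(D-1)}\big)_+$$
maximizes $\theta_f\varphi_D(y)-\lambda y$ over $y\ge0$. As $\lambda$ decreases from $\theta_1$ to $0$, these numbers are continuous and nondecreasing, and their $S_f$-weighted sum rises strictly from $0$ to $DB$.

For $t\in[0,B]$, choose $\lambda$ so that this sum equals $t$, and call the resulting vector $y(t)\in[0,D]^F$. By the maximizing property, $y(t)$ attains $W_D(t)$. Every coordinate of $y(t)$ is nondecreasing in $t$, and $y(0)=0$.

*Relabeling.* Let $c$ be an optimal coded placement, and put
$$a_{u,f}=\min\Big(1,\sum_{n\in\mathcal N(u)}c_{f,n}\Big).$$
List the files as $\sigma(1),\dots,\sigma(F)$ so that the numbers $\pi_j=\sum_ua_{u,\sigma(j)}$ are nonincreasing. Set $\pi_{F+1}=0$, $t_0=0$ and $t_j=\sum_{i\le j}S_{\sigma(i)}$. Replace file $\sigma(j)$, wherever it is stored, by the $j$th water-filling increment:

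$$x_n=\sum_jc_{\sigma(j),n}\,\big(y(t_j)-y(t_{j-1})\big).$$

This increment has total size $S_{\sigma(j)}$, so $\sum_fS_fx_{f,n}\le M$. Also $0\le x_{f,n}\le y_f(B)\le D$. Thus $\kappa x\in X_2^N$.

*Reward.* For every user $u$ and file $f$,
$$\sum_{n\in\mathcal N(u)}x_{f,n}\ge\sum_ja_{u,\sigma(j)}\big(y_f(t_j)-y_f(t_{j-1})\big).$$
Apply Lemma 3, multiply by $\theta_fS_f$, and sum over $f$ and $u$. Summation by parts then gives

$$G_D(x)\ge\sum_j\pi_j\,[W_D(t_j)-W_D(t_{j-1})]=\sum_j(\pi_j-\pi_{j+1})\,W_D(t_j).$$

The coefficients $\pi_j-\pi_{j+1}$ are nonnegative. By (2),
$$W_D(t_j)\ge\rho_DP(t_j)\ge\rho_D\sum_{i\le j}\theta_{\sigma(i)}S_{\sigma(i)}.$$
Therefore
$$G_D(x)\ge\rho_D\sum_i\pi_i\,\theta_{\sigma(i)}S_{\sigma(i)}=\rho_D\,\mathrm{COD}.$$
Concavity gives $G_D(\kappa x)\ge\kappa G_D(x)$, and (4) completes part (b).

*Strictness.* The indicator of the first $k$ files is feasible for $W_D(B_k)$ and has value $\varphi_D(1)P(B_k)$. So $\rho_D\ge\varphi_D(1)$.

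Now suppose $\theta_f\in(\theta_1/2,\theta_1)$. If $\theta_k<\theta_1$, moving a little budget from file $k$ to file $1$ increases the value. If $\theta_k=\theta_1$, then $f>k$. Moving a little budget from file $1$ to file $f$ then increases the value, because
$$\theta_f\varphi_D'(0)>\theta_1/2\ge\theta_1\varphi_D'(1).$$
Hence all $F$ ratios in (2) exceed $\varphi_D(1)$. ∎

### B. Zipf Popularity

In this subsection all sizes equal $1$, $M$ is an integer, and $\gamma\in(0,1)$. The relabeling can now be made explicit, and it only moves files toward more popular ones. This lets the sBSs have different profiles.

**Lemma 4.** *Let $D\in\{2,3,\dots,\infty\}$.*

*(a) There are numbers $\Delta_{f,j}\ge0$, for $1\le f,j\le F$, with $\Delta_{f,j}=0$ for $f>j$, $\sum_f\Delta_{f,j}=1$ and $\sum_j\Delta_{f,j}\le D$, such that for all $a\in[0,1]^F$,*
$$\sum_ff^{-\gamma}\varphi_D\Big(\sum_ja_j\Delta_{f,j}\Big)\ge\psi_D(\gamma)\sum_ja_jj^{-\gamma}-\frac1{1-\gamma}.\tag{6}$$

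*(b) For the library $\theta_f=f^{-\gamma}$, $1\le f\le F$, we have $\limsup_{F\to\infty}W_D(F)/P(F)\le\psi_D(\gamma)$.*

*(c) $\psi_D(\gamma)\ge\psi_\infty(\gamma)$ and $\psi_D(\gamma)>\varphi_D(1)$.*

*Proof.* Put $\beta=1-(1-\gamma)/D$. On $(0,1]$, define
$$g(s)=D\big(1-\beta s^{\gamma/(D-1)}\big)\quad(D<\infty),\qquad g(s)=1-\gamma-\gamma\ln s\quad(D=\infty).$$
Set $g(s)=0$ for $s>1$. The function $g$ is nonincreasing with values in $[0,D]$. Direct integration gives

$$\int_0^1g(s)\,ds=1,\qquad\int_0^1s^{-\gamma}\varphi_D(g(s))\,ds=\frac{\psi_D(\gamma)}{1-\gamma}.\tag{7}$$

On $(0,1]$, the product $s^{-\gamma}\varphi_D'(g(s))$ is a positive constant, equal to $\beta^{D-1}$ or $e^{\gamma-1}$. The tangent inequality for $\varphi_D$ therefore shows that $g$ maximizes $\int_0^1s^{-\gamma}\varphi_D(y(s))\,ds$ over all $y\ge0$ with $\int_0^1y\le1$.

(a) Let $Y_0=0$ and $Y_j(s)=g(s/j)$. These functions are nondecreasing in $j$. Define
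$$\Delta_{f,j}=\int_{f-1}^f\big(Y_j(s)-Y_{j-1}(s)\big)\,ds.$$
The stated support and sums follow from (7) and $g\le D$.

Put $y=\sum_ja_j(Y_j-Y_{j-1})$. By Jensen's inequality on each unit interval, the left side of (6) is at least
$$\int_0^F\lceil s\rceil^{-\gamma}\varphi_D(y(s))\,ds\ge\int_0^Fs^{-\gamma}\varphi_D(y(s))\,ds-\int_0^F\big(s^{-\gamma}-\lceil s\rceil^{-\gamma}\big)ds.$$
The last integral is at most $1/(1-\gamma)$, since $\sum_{f\le F}f^{-\gamma}\ge\int_1^Fs^{-\gamma}ds$. By Lemma 3 and (7), the first integral on the right is at least
$$\psi_D(\gamma)\sum_ja_j\frac{j^{1-\gamma}-(j-1)^{1-\gamma}}{1-\gamma}\ge\psi_D(\gamma)\sum_ja_jj^{-\gamma}.$$

(b) View a vector feasible for $W_D(F)$ as a step function on $(0,F]$, and use $\lceil s\rceil^{-\gamma}\le s^{-\gamma}$. After rescaling, the optimality of $g$ gives $W_D(F)\le\psi_D(\gamma)F^{1-\gamma}/(1-\gamma)$. On the other hand, $P(F)\ge(F^{1-\gamma}-1)/(1-\gamma)$.

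(c) The first inequality follows from the optimality of $g$ and $\varphi_D\ge\varphi_\infty$. For the second, $\psi_D(0)=\varphi_D(1)$, and the functions $z(1-z/D)^{D-1}$ and $ze^{-z}$ are strictly increasing on $[0,1]$. ∎

**Remark 1** (*The Zipf relabeling*). For $D=\infty$ and in the continuum limit, the rule keeps a file with probability $1-\gamma$. Otherwise it replaces the file by a uniformly chosen more popular one. The rule is used only in the analysis, and Algorithm 1 does not need to know $\gamma$.

**Theorem 2.** *Let all sizes equal $1$, and let $M\le F$ be an integer. Suppose that, for each sBS $n$, $\theta_{1,n}>0$ and $f^\gamma\theta_{f,n}$ is nonincreasing in $f$. Put $H=\min_n\sum_{f\le M}\theta_{f,n}/\theta_{1,n}$. Then Algorithm 1 achieves*
$$R(\mathcal C)\ge\Big(\psi_D(\gamma)-\frac1{(1-\gamma)H}-\epsilon\Big)\mathrm{OPT}.$$
*Under common popularity, $\mathrm{OPT}$ may be replaced by $\mathrm{COD}$.*

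If $\theta_{f,n}\propto f^{-\gamma_n}$ with $\gamma_n\in[\gamma,1]$, then $H\ge\ln M$. If every exponent equals $\gamma$, then $(1-\gamma)H\ge M^{1-\gamma}-1$. In both cases the error term vanishes as $M\to\infty$, uniformly over library sizes and topologies.

*Proof.* Let $c$ be an optimal placement, and put $x_{f,n}=\sum_j\Delta_{f,j}c_{j,n}$. Then $x\in X_2^N$.

Write $b_{f,n}=f^\gamma\theta_{f,n}$. After a change of variable in (3), user $u$ contributes
$$\int_0^\infty\sum_ff^{-\gamma}\varphi_D\Big(\sum_{n\in\mathcal N(u):\,b_{f,n}>v}x_{f,n}\Big)dv$$
to $G_D(x)$. Let $a_j(v)=1$ if some $n\in\mathcal N(u)$ has $c_{j,n}=1$ and $b_{j,n}>v$, and let $a_j(v)=0$ otherwise.

If $\Delta_{f,j}>0$, then $f\le j$, so $b_{f,n}\ge b_{j,n}$. The argument of $\varphi_D$ is therefore at least $\sum_ja_j(v)\Delta_{f,j}$.

Apply (6) for $0\le v<v_u$, where $v_u=\max_{n\in\mathcal N(u)}\theta_{1,n}$. For $v\ge v_u$, all $a_j(v)$ vanish. Moreover,
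$$\int_0^\infty j^{-\gamma}a_j(v)\,dv=\max_{n\in\mathcal N(u)}\theta_{j,n}c_{j,n}.$$
Summing over users, we get
$$\Gamma_2\ge\psi_D(\gamma)\,\mathrm{OPT}-\frac1{1-\gamma}\sum_uv_u.$$
Storing the first $M$ files everywhere shows that $\mathrm{OPT}\ge H\sum_uv_u$. The claim follows from (4).

Under common popularity, take $c$ to be an optimal coded placement instead. The same argument applies with $a_j(v)=\min(1,\sum_{n\in\mathcal N(u)}c_{j,n})$ when $j^\gamma\theta_j>v$, and $a_j(v)=0$ otherwise. ∎

**Corollary 1** (All cache sizes). *For each $\gamma\in(0,1)$ and $D\le\infty$ there is a constant $c(\gamma,D)>0$ such that every Zipf($\gamma$) library of $F\ge2$ unit files has $\rho_D\ge\varphi_D(1)+c(\gamma,D)$. In particular, under common Zipf($\gamma$) popularity, Algorithm 1 has ratio at least $1-1/e+c(\gamma,\infty)-\epsilon$ for every integer $M\ge1$ and every topology.*

*Proof.* Let $\omega_k$ be the ratio $W_D(k)/P(k)$ in the library of $\max(k,2)$ files. Adding less popular files leaves $P(k)$ unchanged and cannot decrease $W_D(k)$. Hence $\rho_D\ge\inf_k\omega_k$.

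Since $2^{-\gamma}\in(1/2,1)$, Theorem 1 gives $\omega_k>\varphi_D(1)$ for each $k$. Taking $a=(1,\dots,1)$ in (6) gives $\liminf_k\omega_k\ge\psi_D(\gamma)>\varphi_D(1)$. The infimum therefore exceeds $\varphi_D(1)$. The last assertion follows from Theorem 1(b) and $\rho_D\ge\rho_\infty$. ∎

### C. Hardness of Approximation

We use the following form of the constructions in [6], [15], [16]. We need soundness for sets of every size, so a proof is given in Appendix A. Hyperedges are counted with multiplicity.

**Lemma 5.** *For every $\epsilon>0$ there are arbitrarily large integers $r$ for which it is NP-hard to distinguish the following cases for an $r$-uniform hypergraph $(V,E)$.*

- *Yes: $V$ has an $r$-coloring in which every hyperedge contains all $r$ colors.*
- *No: every $A\subseteq V$ meets at most a fraction $(1+\epsilon)\varphi_\infty(r|A|/|V|)$ of the hyperedges.*

For an instance $I$ of UNC, let $\Lambda(I)$ be the maximum of $G_\infty(x)$ over all $x$ whose columns lie in
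$$\widetilde X=\operatorname{conv}\Big\{z\in\mathbb Z_{\ge0}^F:\sum_fS_fz_f\le M\Big\}.$$

**Lemma 6.** *Fix an instance $I$ with $\mathrm{OPT}(I)>0$, and fix $\epsilon>0$. It is NP-hard to approximate UNC within any factor larger than $(1+\epsilon)\Lambda(I)/\mathrm{OPT}(I)$. This holds on instances that have the cache size of $I$, whose library is a replica of that of $I$, and in which each sBS has the replicated popularity vector of some sBS of $I$.*

*Proof.* Take $(V,E)$ from Lemma 5, and build an instance as follows.

- The files are the pairs $(f,j)$ with $j\le r$. File $(f,j)$ has size $S_f$.
- The sBSs are the pairs $(n,a)$ with $a\in V$. File $(f,j)$ has popularity $\theta_{f,n}$ at $(n,a)$.
- The users are the pairs $(u,e)$ with $e\in E$. User $(u,e)$ reaches $\mathcal N(u)\times e$.

In the Yes case, take an optimal placement of $I$. If $a$ has color $j$, let $(n,a)$ store the $j$th copies of the files stored at $n$. The reward is $r|E|\,\mathrm{OPT}(I)$.

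In the No case, take any placement. Let $x_{f,n}$ be the number of copies of $f$ stored at $(n,a)$, averaged over $a\in V$. Then $x_n\in\widetilde X$.

Fix $u$, $f$ and a level $v$, and put $\mathcal N'=\{n\in\mathcal N(u):\theta_{f,n}>v\}$. Let $A_j$ be the set of vertices $a$ such that $(n,a)$ stores $(f,j)$ for some $n\in\mathcal N'$. Then
$$\sum_j|A_j|/|V|\le\sum_{n\in\mathcal N'}x_{f,n}.$$
By Lemma 5 and concavity, the number of pairs $(e,j)$ for which $e$ meets $A_j$ is at most
$$(1+\epsilon)|E|\sum_j\varphi_\infty\Big(\frac{r|A_j|}{|V|}\Big)\le(1+\epsilon)\,r|E|\,\varphi_\infty\Big(\sum_{n\in\mathcal N'}x_{f,n}\Big).$$
Multiply by $S_f$, integrate over $v$, and sum over $u$ and $f$. The reward is at most $(1+\epsilon)r|E|\Lambda(I)$. ∎

**Theorem 3.** *Let $\epsilon,\delta>0$, and let user degrees be unrestricted.*

*(a) For every library with common popularity, it is NP-hard to approximate UNC within $\rho_\infty+\epsilon$ on replicas of that library, even when $S_{\max}\le\delta M$. If the sizes are equal, they divide $M$ in the hard instances.*

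*(b) For every $\gamma\in(0,1)$ and every integer $M\ge1$, it is NP-hard to approximate UNC within $\psi_\infty(\gamma)+\epsilon$ on unit files with common Zipf($\gamma$) popularity and cache size $M$.*

*Proof.* (a) Let $k$ attain the minimum in (2) for $D=\infty$. Let $I$ have one user, one sBS, the $m$-fold replica of the library, and cache size $M=mB_k$. Choose $m$ so large that $S_{\max}\le\delta M$. Then $\mathrm{OPT}(I)=mP(B_k)$ and $\Lambda(I)\le mW_\infty(B_k)$. Apply Lemma 6 with $\epsilon/2$.

(b) Apply Lemma 5 with $\epsilon/4$. Use the vertices as sBSs, the hyperedges as users, and $F=rM$ files. Split the library into $r$ blocks of $M$ files.

In the Yes case, let each sBS of color $j$ store block $j$. Every user then receives $P(F)$.

In the No case, let $A_f$ be the set of sBSs that store $f$. The numbers $r|A_f|/|V|$ add up to at most $rM=F$. So the average user receives at most $(1+\epsilon/4)W_\infty(F)$. For large $r$, Lemma 4(b) completes the proof. ∎

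Theorems 1(b) and 3(a) identify $\rho_\infty$ as the approximation threshold of the replicas of a library. This is exact for equal sizes, and holds in the limit $S_{\max}/M\to0$ otherwise. Theorems 2 and 3(b) identify $\psi_\infty(\gamma)$ as the Zipf threshold for large caches.

For large files and sBS-dependent popularity we have no closed form, but the algorithm is still optimal in the following sense.

**Corollary 2** (Arbitrary sizes and popularities). *Fix file sizes, a cache size $M$, and a finite set of nonzero popularity vectors. Let $\mathcal I$ consist of all instances, on any topology, that use an $m$-fold replica with $m\ge M/\min_fS_f$ and give each sBS the replica of one of these vectors. Put*
$$\alpha^*=\inf_{I\in\mathcal I}\Lambda(I)/\mathrm{OPT}(I).$$
*On $\mathcal I$, Algorithm 1 has ratio at least $\alpha^*-\epsilon$, and the ratio $\alpha^*+\epsilon$ is NP-hard to achieve.*

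*Proof.* The construction of Lemma 6 maps $\mathcal I$ into itself, which gives the hardness.

For the algorithm, take $x$ attaining $\Lambda(I)$ and average it over the copies of each file. By symmetry and concavity, $G_\infty$ does not decrease.

An integer vector in the definition of $\widetilde X$ places some total $k_f\le M/S_f\le m$ on the copies of $f$. Its average is the mean of a feasible cache content that stores $k_f$ distinct, uniformly chosen copies of each $f$. The averaged $x$ thus lies in $X_1^N$. Hence $\Gamma_1\ge\Lambda(I)$, and (4) applies. ∎

### D. Comparison with Coded Caching

Theorems 1 and 2 also bound what coding can gain. These bounds are tight for each degree.

**Theorem 4.** *Fix a finite $D\ge2$ and $\epsilon>0$. The following instances exist, with user degrees at most $D$.*

*(a) For every library with common popularity and every $\delta>0$, an instance on a replica with $S_{\max}\le\delta M$ and $\mathrm{OPT}\le(\rho_D+\epsilon)\,\mathrm{COD}$.*

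*(b) For every $\gamma\in(0,1)$ and all large $M$, an instance on unit files with common Zipf($\gamma$) popularity and $\mathrm{OPT}\le(\psi_D(\gamma)+\epsilon)\,\mathrm{COD}$.*

*Proof.* Suppose that $DM$ is the total size of an initial segment of the library. Take $N$ sBSs and one user for each of the $N^D$ ordered $D$-tuples of sBSs. A user reaches the entries of its tuple.

If a fraction $x_f$ of the sBSs store $f$, then a fraction $1-(1-x_f)^D=\varphi_D(Dx_f)$ of the users find it. Hence $\mathrm{OPT}\le KW_D(DM)$.

A coded placement can store a fraction $1/D$ of every file of the segment at every sBS. At least a fraction $1-D^2/N$ of the tuples have distinct entries. So $\mathrm{COD}\ge(1-D^2/N)KP(DM)$.

Take $N$ large. For (a), let $k$ attain the minimum in (2), and use the $m$-fold replica with $M=mB_k/D$, where $m$ is a large multiple of $D$. For (b), take $F=DM$ and apply Lemma 4(b). ∎

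## VI. Numerical Results

Table I evaluates (1), rounded down. The row $\gamma=0.56$ and the degrees $2$, $3$ and $5$ are the values simulated in [1]. The Zipf rows are large-cache limits for equal-size files. The error term of Theorem 2 decays slowly, so for a particular library and a small cache one should evaluate (2) instead.

**TABLE I.** Approximation ratios

| | $D=2$ | $D=3$ | $D=5$ | any degree |
|---|---|---|---|---|
| Sengupta et al. [1] | 0.333 | 0.333 | 0.333 | 0.333 |
| Best earlier ratio [2]–[4] | 0.750 | 0.703 | 0.672 | 0.632 |
| This paper, $\gamma=0.56$ | 0.828 | 0.786 | 0.756 | 0.716 |
| This paper, $\gamma=0.8$ | 0.910 | 0.883 | 0.864 | 0.836 |

In the last two rows, the final column is optimal unless $\mathrm P=\mathrm{NP}$. The other entries of these rows are exact worst-case ratios of uncoded to coded reward, in the same limit.

## VII. Conclusions

For a common popularity profile and equal or small files, the approximability of collaborative caching on arbitrary topologies is governed by a water-filling constant of the library. Under a Zipf law with exponent $\gamma\in(0,1)$ and large caches, the threshold is $1-(1-\gamma)e^{\gamma-1}$, which exceeds $1-1/e$. A single concave relaxation attains these ratios, and it can be learned with logarithmic regret and no gap assumptions.

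Two questions remain open. Our NP-hardness results need large user degrees, so for a fixed $D$ a ratio above $\rho_D$ against the uncoded optimum may be possible. For a fixed small cache, we have bounded the Zipf threshold from both sides but have not determined it.

## References

[1] A. Sengupta, S. Amuru, R. Tandon, R. M. Buehrer, and T. C. Clancy, "Learning-aided collaborative caching in small cell networks," manuscript; presented in part at ISWCS, 2014.

[2] L. Fleischer, M. X. Goemans, V. S. Mirrokni, and M. Sviridenko, "Tight approximation algorithms for maximum separable assignment problems," *Math. Oper. Res.*, vol. 36, 2011.

[3] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák, "Maximizing a monotone submodular function subject to a matroid constraint," *SIAM J. Comput.*, vol. 40, 2011.

[4] K. Shanmugam, N. Golrezaei, A. G. Dimakis, A. F. Molisch, and G. Caire, "FemtoCaching: Wireless content delivery through distributed caching helpers," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

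[5] A. A. Ageev and M. I. Sviridenko, "Pipage rounding: A new method of constructing algorithms with proven performance guarantee," *J. Comb. Optim.*, vol. 8, 2004.

[6] S. Khot, R. J. Lipton, E. Markakis, and A. Mehta, "Inapproximability results for combinatorial auctions with submodular utility functions," *Algorithmica*, vol. 52, 2008.

[7] D. Paria and A. Sinha, "LeadCache: Regret-optimal caching in networks," in *Proc. NeurIPS*, 2021.

[8] N. Mhaisen, A. Sinha, G. Paschos, and G. Iosifidis, "Optimistic no-regret algorithms for discrete caching," arXiv:2208.06414, 2022.

[9] L. Breslau, P. Cao, L. Fan, G. Phillips, and S. Shenker, "Web caching and Zipf-like distributions: Evidence and implications," in *Proc. IEEE INFOCOM*, 1999.

[10] M. Ji, G. Caire, and A. F. Molisch, "The throughput-outage tradeoff of wireless one-hop caching networks," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

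[11] B. Błaszczyszyn and A. Giovanidis, "Optimal geographic caching in cellular networks," in *Proc. IEEE ICC*, 2015.

[12] Y. Filmus, R. Schwartz, and A. V. Smal, "Separating coverage and submodular: Maximization subject to a cardinality constraint," arXiv:2411.05553, 2024.

[13] S. Bhore, T. M. Chan, and P. Manurangsi, "Approximation algorithms for geometric maximum coverage," arXiv:2607.29160, 2026.

[14] S. Dughmi, T. Roughgarden, and Q. Yan, "From convex optimization to randomized mechanisms: Toward optimal combinatorial auctions," in *Proc. ACM STOC*, 2011.

[15] U. Feige, "A threshold of ln n for approximating set cover," *J. ACM*, vol. 45, 1998.

[16] U. Feige, M. M. Halldórsson, G. Kortsarz, and A. Srinivasan, "Approximating the domatic number," *SIAM J. Comput.*, vol. 32, 2002.

[17] J. Vondrák, "Symmetry and approximability of submodular maximization problems," *SIAM J. Comput.*, vol. 42, 2013.

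[18] M. Jaggi, "Revisiting Frank–Wolfe: Projection-free sparse convex optimization," in *Proc. ICML*, 2013.

[19] O. H. Ibarra and C. E. Kim, "Fast approximation algorithms for the knapsack and sum of subset problems," *J. ACM*, vol. 22, 1975.

[20] E. Hazan, A. Agarwal, and S. Kale, "Logarithmic regret algorithms for online convex optimization," *Mach. Learn.*, vol. 69, 2007.

[21] R. Raz, "A parallel repetition theorem," *SIAM J. Comput.*, vol. 27, 1998.

## Appendix A: Proof of Lemma 5

We use two published results.

- There is $\eta_0>0$ for which it is NP-hard to distinguish $3$-colorable $5$-regular graphs from $5$-regular graphs in which every $3$-coloring leaves at least a fraction $\eta_0$ of the edges monochromatic [16].
- If a two-prover one-round game has value at most $1-\eta$, where $\eta>0$, then its $\ell$-fold parallel repetition has value at most $c^\ell$. The constant $c<1$ depends only on $\eta$ and the sizes of the answer sets [21].

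### A. Construction

Given a $5$-regular graph, choose a uniform edge and a uniform endpoint of it. One prover receives the edge and returns one of the six proper colorings of its endpoints. The other receives the endpoint and returns a color. They win if their answers agree on that endpoint. In the No case the value of this game is at most $1-\eta_0/2$.

Repeat the game $\ell$ times in parallel. The first prover receives a tuple $q$ of edges and answers from a set $\Sigma_q$ of size $r=6^\ell$. The second receives a tuple $p$ of endpoints and answers from $[3]^\ell$. They win if the restriction map $\pi_{q,p}:\Sigma_q\to[3]^\ell$ sends the first answer to the second. This map is $2^\ell$-to-one. In the No case the value is at most $\nu=c^\ell$.

Fix an integer $h\ge2$. The vertices of the hypergraph are the pairs $(q,\sigma)$ with $\sigma\in\Sigma_q$. For every $p$, every sequence $q_1,\dots,q_h$ of edge tuples incident to $p$, and every map $z:[3]^\ell\to[h]$, include the hyperedge
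$$\{(q_i,\sigma):\ i\in[h],\ \sigma\in\Sigma_{q_i},\ z(\pi_{q_i,p}(\sigma))=i\}.$$

Each $b\in[3]^\ell$ contributes $2^\ell$ vertices. Different $b$ contribute different vertices, because $\pi_{q,p}(\sigma)$ recovers $b$. So every hyperedge has exactly $r$ vertices. For fixed $h$ and $\ell$, the construction has polynomial size.

In a uniform hyperedge, the $q_i$ are independent given $p$. By regularity, each pair $(q_i,p)$ has the distribution of the game.

### B. Completeness

Let $\chi$ be a proper $3$-coloring of the graph. Use as colors the $r$ tuples $\tau=(\tau_1,\dots,\tau_\ell)$ of permutations of $[3]$. Give $(q,\sigma)$ the unique color $\tau$ such that $\sigma$ agrees with $\tau_k\circ\chi$ on the $k$th edge of $q$, for every $k$.

Fix a hyperedge and a color $\tau$. Put $b=(\tau_k(\chi(p_k)))_k$ and $i=z(b)$. The vertex $(q_i,\sigma)$ of color $\tau$ satisfies $\pi_{q_i,p}(\sigma)=b$, so it belongs to the hyperedge. Thus every hyperedge contains every color.

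### C. Soundness

Fix $A\subseteq V$. Put $A_q=\{\sigma:(q,\sigma)\in A\}$ and $y=r|A|/|V|=\mathbb E|A_q|$. A uniform hyperedge contains $y$ vertices of $A$ on average, so it meets $A$ with probability at most $y$.

For a second bound, fix an integer $L$ and put $\Pi_i=\pi_{q_i,p}(A_{q_i})$. Call $(p,q_1,\dots,q_h)$ *bad* if there are $i<j$ with $|A_{q_i}|,|A_{q_j}|\le L$ and $\Pi_i\cap\Pi_j\ne\emptyset$.

Consider the following strategy for the provers. The first answers with a uniform element of $A_q$. The second samples a fresh $q'$ incident to $p$ and answers with the restriction of a uniform element of $A_{q'}$. A prover whose set is empty answers arbitrarily. On the event that defines badness for one fixed pair $(i,j)$, with $(q,q')$ in the role of $(q_i,q_j)$, they win with probability at least $L^{-2}$. That event therefore has probability at most $L^2\nu$, and
$$\Pr[\text{bad}]\le h^2L^2\nu.$$

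The hyperedge misses $A$ exactly when $z(b)\ne i$ for all $i$ and all $b\in\Pi_i$. For a tuple that is not bad, the probability of this over $z$ is at least
$$(1-1/h)^{\sum_i|A_{q_i}|}-e^{-L/h}.$$
Indeed, if some $|A_{q_i}|$ exceeds $L$, this expression is nonpositive. Otherwise the $\Pi_i$ are disjoint, and the probability equals $(1-1/h)^{\sum_i|\Pi_i|}$.

By Jensen's inequality, the first term has mean at least
$$(1-1/h)^{hy}\ge e^{-y}e^{-y/(h-1)}\ge e^{-y}-\frac1{h-1}.$$
Hence a uniform hyperedge meets $A$ with probability at most
$$\min\{y,\ \varphi_\infty(y)+\xi\},\qquad\xi=\frac1{h-1}+e^{-L/h}+h^2L^2\nu.$$

Choose $h$, then $L$, and then any sufficiently large $\ell$, so that $\xi\le\epsilon\,\varphi_\infty(\epsilon)$. If $y\ge\epsilon$, the second bound is at most $(1+\epsilon)\varphi_\infty(y)$. If $y<\epsilon$, the first bound suffices, because $y\le(1+y)\varphi_\infty(y)$. This proves the lemma. ∎
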